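# The Gain and the Cost of Ties in Bayesian Multiscale Smoothing of Piecewise Constant Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiscale smoother of Li and Ghosal (2014) uses a Chinese restaurant process (CRP) to tie some children of a block of pixels while leaving the others free. We determine what these partial ties are worth for piecewise constant images with smooth curved edges in $d\ge2$ dimensions. The noise is Gaussian with known variance $\sigma^2$, and the smoothing parameters maximize the marginal likelihood at each level. If first $\sigma\to0$ and then the side length $n\to\infty$, partial ties multiply the risk by $2^{d-1}/(2^d-1)$, whatever the shape of the edges. If $\sigma$ is fixed, the comparison reverses. The risk is then of order $(\sigma^2\log n)^{1/d}/n$, and we identify its constant as a boundary integral that is periodic in $\log\log n$, apart from finitely many phases when $d\ge3$. The CRP is strictly worse than a prior without partial ties, however it is tuned. A Pitman–Yor prior keeps the low noise gain and removes this cost. At fixed noise it is asymptotically optimal, for each such image, among all estimators that treat each level separately and its blocks symmetrically. In three dimensions it needs only 96 configurations, in place of 958.

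**Keywords:** Chinese restaurant process, Pitman–Yor process, empirical Bayes, exact risk constant

## 1 Introduction

A multiscale model describes an image by recursively splitting each block of pixels into $2^d$ children. The likelihood factorizes over the splits, so independent priors on them give a posterior mean in closed form (Kolaczyk, 1999; Kolaczyk and Nowak, 2004). White and Ghosal (2011) and Li and Ghosal (2014) used a Chinese restaurant process (CRP) to decide which children have equal intensities. The distinctive feature of this prior is the *partial tie*, in which some children are tied and others are not. Partial ties also dominate the computation. A 3D block has 958 configurations, whereas a prior that ties all children or none has two. This paper asks how much accuracy the other configurations provide.

Convergence rates cannot answer the question, because the priors turn out to share a rate. Li and Ghosal (2014) proved consistency of the tie structure as $\sigma\to0$. Bounds on the order of the risk are known for multiscale and Haar estimators of images; see Kolaczyk and Nowak (2004) and Hütter and Rigollet (2016). Hall and Patil (1995) gave an exact formula for wavelet thresholding in one dimension, where jumps have little effect on the leading term. Here the edges produce the whole leading term.

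Johnstone and Silverman (2004, 2005) analyzed the marginal likelihood choice of a spike and slab weight, up to constant factors. Jiang and Zhang (2009) and Saha and Guntuboyina (2020) compared nonparametric empirical Bayes rules with an oracle. We need the exact risk of a misspecified two-parameter family with both parameters estimated. Our analysis builds on the link between normal mixture priors and penalized least squares (George and Foster, 2000), and on the benefit of thresholding coefficients jointly (Cai, 1999). Priors on ties and their multiplicity penalties were studied for multiple comparisons by Gopalan and Berry (1998) and van den Bergh and Dablander (2023).

We consider piecewise constant images with smooth curved edges and known noise variance. At low noise, ties reduce the number of free parameters in a block to the number of children crossed by the edge. In large 2D images this saves one third of the risk. At fixed noise, the risk comes from detail that the smoother discards. The CRP charges one detection threshold for every additional cluster, although one threshold is enough to locate an edge block. It therefore discards detail that could have been estimated. A positive Pitman–Yor discount charges the threshold once and still permits ties.

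Section 2 gives the model and the three theorems. Section 3 compares the constants for 2D images, and Section 4 treats 3D images. The Appendix contains the proofs and two supporting lemmas.

## 2 Bayesian multiscale model for images with edges

Let $d\ge2$, and let the true image on $[0,1]^d$ be

$$f=J_0+\sum_{i=1}^m J_i\mathbb 1_{\Omega_i},\qquad m\ge1,\quad J_1,\dots,J_m\ne0. \tag{1}$$

Throughout we make the following assumption.

**(A)** Each $\Omega_i$ is a nonempty domain with closure in $(0,1)^d$. Its boundary $\Gamma_i$ is $C^2$, with nonzero Gaussian curvature almost everywhere. For $i\ne j$, the set $\Gamma_i\cap\Gamma_j$ has surface measure zero.

The 2D and 3D Shepp–Logan phantoms are of this kind. Write $\Gamma=\bigcup\Gamma_i$, with surface measure $dp$, outward unit normal $\nu(p)$ and jump $J(p)=J_i$ on $\Gamma_i$.

There are $n^d$ pixels, where $n=2^L$. We observe $X_i=\mu_i+\sigma Z_i$, where $\mu_i$ is the average of $f$ over pixel $i$, the $Z_i$ are independent standard normal, and $\sigma$ is known.

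Put $q=2^d-1$, and let $H$ be the $q$-dimensional space of vectors in $\mathbb R^{2^d}$ with zero sum. Consider the level whose children are $2^j$ pixels wide, $0\le j<L$. They have side $h=2^j/n$, and there are $N=(2h)^{-d}$ parents. Centering and standardizing the child sums of parent $b$ gives

$$x_b=\theta_b+z_b,\qquad \theta_b=2^{jd/2}u_b/\sigma. \tag{2}$$

Here $u_b\in H$ is the centered vector of the child averages of $f$, and the $z_b$ are independent standard normal vectors in $H$. The grand mean is estimated by the sample mean. By orthogonality, the mean squared error is

$$R=n^{-d}\,\mathrm E\sum_i(\hat\mu_i-\mu_i)^2=\sigma^2n^{-d}\Big(1+\sum_{\text{levels}}\mathrm E\sum_b|\hat\theta_b-\theta_b|^2\Big). \tag{3}$$

### 2.1 Prior distributions

Let $\mathcal V$ be a finite family of subspaces of $H$ that contains $0$ and $H$, and let $P_V$ denote orthogonal projection. Set $g_0=1$. For $V\ne0$, let $g_V(M)$ be a nonzero polynomial with nonnegative coefficients whose lowest power is $M^{a_V}$. We require $\min_{V\ne0}a_V=1$ and put $a_0=0$.

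A *subspace prior* treats the blocks independently. It chooses $V$ with probability $\pi_V\propto g_V(M)$ and then draws $\theta_b\sim N(0,\tau^2P_V)$.

A partition of the children into $K$ classes defines a subspace of dimension $K-1$, consisting of the vectors constant on each class. Call the partition *planar* if it ties the children whose centers lie in some half-space and leaves the rest as singletons. We compare four priors. The first two, called *tie priors*, may use any list of partitions that includes the planar ones.

* **CRP.** Here $g_V=c_VM^{\dim V}$ with $c_V>0$, so $a_V=\dim V$. A planar partition has face-connected classes, so this covers the modified CRP of Li and Ghosal (2014), which omits diagonal ties.
* **Pitman–Yor (PY).** Fix a discount $\alpha\in(0,1)$ and take the strength to be $M-\alpha$ (Pitman, 1995; Pitman and Yor, 1997). For $K\ge2$ classes of sizes $n_1,\dots,n_K$,
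$$g_V(M)=M(M+\alpha)\cdots\big(M+(K-2)\alpha\big)\,\frac{\prod_i(1-\alpha)_{n_i-1}}{(1-\alpha)_q}, \tag{4}$$
where $(\cdot)_k$ is the rising factorial. Thus $a_V=1$ for every $V\ne0$.
* **Group.** There are no partial ties: $\mathcal V=\{0,H\}$ and $g_H=M$.
* **Haar.** The subspaces are spanned by subsets of the $q$ Haar vectors, and $g_V=M^{\dim V}$. This is the termwise spike and slab prior.

### 2.2 Posterior distributions

Put $\kappa=\tau^2/(1+\tau^2)$ and

$$B_V(x)=(1-\kappa)^{\dim V/2}e^{\kappa|P_Vx|^2/2},\qquad r(x)=\sum_V\pi_VB_V(x). \tag{5}$$

The function $r$ is the marginal density of a block relative to the standard normal density. The posterior mean is

$$\hat\theta_b=\kappa\sum_V\frac{\pi_VB_V(x_b)}{r(x_b)}P_Vx_b. \tag{6}$$

In particular $|\hat\theta_b|\le\kappa|x_b|$. Replacing the CRP by the PY prior changes only the numbers $\pi_V$.

### 2.3 Estimation of parameters

At each level, $(M,\tau)$ is a measurable maximizer of $\sum_b\log r(x_b)$ over $M\in[0,\infty]$ and $\tau\in[0,\infty)$. The weights at $M=\infty$ are defined by continuity. A maximizer exists, since $r\to\pi_0\le1$ as $\tau\to\infty$ and $r=1$ at $\tau=0$. If either parameter is zero, we set both to zero. This is criterion (16) of Li and Ghosal (2014), without their monotonicity constraint across levels.

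### 2.4 Asymptotic properties

We begin with low noise. Let $\mathcal P=\int_\Gamma\|\nu(p)\|_1\,dp$.

**Theorem 1.** *Assume (A). Let first $\sigma\to0$ and then $n\to\infty$, where the inner limit may be taken as either a lower or an upper limit.*

*(a) For both tie priors, $nR/\sigma^2\to2^{d-1}\mathcal P/(2^{d-1}-1)$.*

*(b) For the group prior, $nR/\sigma^2\to(2^d-1)\mathcal P/(2^{d-1}-1)$.*

*(c) If $d=2$, the limit for the Haar prior is $3\mathcal P$, and no subspace prior has a lower limit below the value $2\mathcal P$ in (a).*

For fixed noise we need to describe an edge block. Split $[-1,1]^d$ into unit cubes, and let $v(\nu,s)\in H$ be the centered vector of their volumes inside $\{u:\nu\cdot u<s\}$. For $y\in H$, consider the criterion

$$|P_Vy|^2-a_V,\qquad V\in\mathcal V. \tag{7}$$

Let $\rho(y)$ be the smallest value of $|y-P_Vy|^2$ among its maximizers. The function $\rho$ is lower semicontinuous, and $\rho(y)\le\min(|y|^2,a_H)$. Define

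$$I(a)=2^{-d}a^{1-d}\int_\Gamma\int_{\mathbb R}\rho\big(a^{d/2}J(p)\,v(\nu(p),s)\big)\,ds\,dp,\qquad \Psi(\phi)=\sum_{j\in\mathbb Z}I(2^{j-\phi}). \tag{8}$$

Since $I(a)\le C\min(a,a^{1-d})$, the function $\Psi$ is bounded. It is positive and has period one. For the PY and group priors, $\rho$ equals

$$\rho_*(y)=|y|^2\,\mathbb 1\{|y|<1\},$$

and we write $\Psi_*$ for the corresponding $\Psi$. Finally, put

$$w_n=(2\sigma^2\log n)^{1/d},\qquad \phi_n=\log_2w_n \pmod 1.$$

The length $w_n$ is, up to a constant, the width in pixels at which an edge block becomes detectable.

**Theorem 2.** *Assume (A) and fix $\sigma>0$.*

*(a) For each subspace prior there is a finite set $\mathcal E\subset\mathbb R/\mathbb Z$ such that $nR/w_n\to\Psi(\phi)$ along every sequence $n\to\infty$ with $\phi_n\to\phi\notin\mathcal E$.*

*(b) If $d=2$, or if the prior is the PY or group prior, then $\mathcal E$ is empty, $\Psi$ is continuous and*

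$$R=(1+o(1))\,\Psi(\phi_n)\,\frac{(2\sigma^2\log n)^{1/d}}{n}.$$

*(c) For $d=2$ and either tie prior, the formula in (b) also holds after averaging the estimator over a fixed finite set of circular pixel shifts.*

Part (c) covers the $11\times11$ shifts used by Li and Ghosal (2014).

Call an estimator *symmetric* if its estimates at each level depend only on the $x_b$ of that level, and permuting these $x_b$ permutes the estimates. The rule may be chosen with knowledge of $f$. Call it *termwise* if, in addition, its estimates of each Haar coordinate use only that coordinate of the $x_b$. Levelwise nonparametric empirical Bayes rules are symmetric. Thresholding each Haar subband, with the threshold chosen by SURE, the false discovery rate or the marginal likelihood, is termwise.

**Theorem 3.** *Assume (A), fix $\sigma>0$, and let $n\to\infty$ with $\phi_n\to\phi$, for any $\phi$.*

*(a) Every sequence of symmetric estimators has $\liminf nR/w_n\ge\Psi_*(\phi)$.*

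*(b) Every sequence of termwise estimators has $\liminf nR/w_n\ge\Psi_{\rm Haar}(\phi)>\Psi_*(\phi)$.*

*(c) The CRP estimator (6), with any data-dependent choice of $(M,\tau)$ at each level, has $\liminf nR/w_n\ge\Psi_{\rm CRP}(\phi)>\Psi_*(\phi)$.*

The PY estimator attains the bound in (a) for every image satisfying (A). It matches the CRP at low noise and strictly improves on it at fixed noise. Part (c) allows tuning rules that couple the levels or use the true image.

The bound in (a) does not apply to methods that use the positions of blocks or dependence across levels, such as the priors of Li and Ma (2019). Wedgelets attain a faster rate on smooth planar edges (Donoho, 1999).

## 3 Comparison of priors for 2D images

Averaging over the phase gives a simpler formula. For each of the four priors there are numbers $e_i(v)\ge0$ with sum $|v|^2$ such that

$$\rho(\sqrt u\,v)=u\sum_ie_i\,\mathbb 1\{ue_i<1\},\qquad u>0.$$

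For the PY and group priors there is a single term. For the Haar prior, the $e_i$ are the squared Haar coordinates. For the CRP, they are the $q$ successive slopes of the least concave majorant of $j\mapsto\max\{|P_Vv|^2:\dim V=j\}$. Since $\int_0^1\Psi=(\log2)^{-1}\int_0^\infty I(a)\,da/a$, integration in $a$ gives, for every $d$,

$$\int_0^1\Psi(\phi)\,d\phi=\frac1{2^d\log2}\int_\Gamma|J|^{2-2/d}\int_{\mathbb R}\sum_ie_i\big(v(\nu,s)\big)^{1-1/d}\,ds\,dp. \tag{9}$$

The exponent is below one, so a prior pays for dividing the energy of an edge block into separately thresholded parts.

For $d=2$ the vector $v$ is explicit. Up to a sign and a permutation of the children, we may take $\nu_1>\nu_2>0$ and $s<0$, with the boundary cases following by continuity. Put $\beta=s+\nu_1+\nu_2$. For $\beta>0$ the child areas are $(A_1,A_2,A_3,0)$, where

$$2\nu_1\nu_2(A_1,A_2,A_3)=\Big(\beta^2-(\beta-\nu_2)_+^2-(\beta-\nu_1)_+^2,\ \ (\beta-\nu_2)_+^2-(\beta-2\nu_2)_+^2,\ \ (\beta-\nu_1)_+^2\Big). \tag{10}$$

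Table 1 reports the local inefficiency $\int\sum_i\sqrt{e_i}\,ds\big/\int|v|\,ds$, which is continuous in the edge direction.

Table 1: Phase-averaged risk per unit length of edge, relative to the bound of Theorem 3(a). Entries are rounded values obtained from (10) by quadrature. They are not used in the proofs.

| Prior | Slope 0 | Slope 1/2 | Slope 1 |
|---|---|---|---|
| Haar | 1 | 1.56 | 1.68 |
| CRP without diagonal ties | 1 | 1.27 | 1.21 |
| CRP with all partitions | 1 | 1.27 | 1.14 |
| Pitman–Yor | 1 | 1 | 1 |

At the two oblique slopes, the CRP recovers much of what termwise thresholding loses. Removing diagonal ties has a cost near $45^\circ$, where two diagonal children are nearly equal. These are limiting values. Since $w_n$ grows slowly, they need not predict the differences at practical image sizes.

## 4 Consequences for 3D images

For $d=3$, the low noise constants are $4\mathcal P/3$ with partial ties and $7\mathcal P/3$ without them.

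The theorems require only the planar partitions. Half-spaces cut out 14 subsets of the vertices of a square and 104 subsets of the vertices of a cube (Muroga, 1971). The empty set and the singletons all give the partition with no ties. Hence there are 10 planar partitions in 2D and 96 in 3D. The PY prior restricted to these 96 configurations has the same low noise constant as the CRP with 958, and a strictly smaller constant at fixed noise.

We do not know whether $\mathcal E$ is empty for the CRP when $d\ge3$. The comparison does not depend on this, because Theorem 3 holds at every phase.

## Appendix

We write $\ell=\log n$, and $\mathcal L=\sum_b|\hat\theta_b-\theta_b|^2$ for the loss at one level. Positive constants $c,C$ may change between occurrences. Call $y$ *regular* if all maximizers of (7) have the same $a_V$. They then have the same residual norm, and $\rho$ is continuous at $y$. The proofs use Lemmas 1 and 2, which are stated and proved afterwards.

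### Proof of Theorem 1

Fix $n$ and a level at which some $u_b\ne0$. Let $\|\cdot\|$ be the norm over the whole level. Since $|\hat\theta_b|\le|x_b|$, the event $\|z\|^2>\sigma^{-1/2}$ contributes $o(1)$ to $\mathrm E\mathcal L$. We work on its complement, where $\|x\|\asymp1/\sigma$.

Let $D=\sum_b\min\{\dim V:\theta_b\in V\in\mathcal V\}$. Comparison with $(M,\tau)=(1,1/\sigma)$ shows that, at the maximizer,

$$e^{\kappa\|x\|^2/2}\ \ge\ \prod_br(x_b)\ \ge\ c\,\sigma^De^{(\|x\|^2-\|z\|^2)/2}.$$

Hence $(1-\kappa)\|x\|\to0$ uniformly. Expand the product as a sum over assignments $(V_b)$. An assignment with some $\theta_b\notin V_b$ has weight at most $e^{\|x\|^2/2-c/\sigma^2}$. Therefore, uniformly,

$$\hat\theta_b-\theta_b=\sum_{V\ni\theta_b}\mathrm P(V\mid x_b)\,P_Vz_b+o(1).$$

An assignment of total dimension greater than $D$ has weight at most

$$(1-\kappa)^{(D+1)/2}e^{\kappa\|x\|^2/2}\le C\sigma^{D+1}e^{\|x\|^2/2}.$$

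Its posterior probability thus tends to zero for each fixed $z$. Dominated convergence now gives three facts about the limiting risk of block $b$. It is at most $q$. It is at least $\dim U$ if every $V\in\mathcal V$ containing $\theta_b$ contains the subspace $U$. It equals $\dim U$ if, in addition, $\theta_b\in U\in\mathcal V$. In particular it is zero when $\theta_b=0$.

Consider the hyperplane $\nu\cdot u=s$. All children contain the center of the parent, so for $s\ne0$ the uncrossed children lie on one side. There is at least one of them, and their centers are those in a half-space. By (A) and the area formula, $\nu$ has an absolutely continuous distribution. For almost every $(p,s)$, the child centers therefore have distinct projections on $\nu$, and the crossed children have distinct volumes in $(0,1)$. The tie pattern is then planar, and its dimension is the number of crossed children.

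For almost every $(p,s)$, the hyperplane also avoids all vertices of the children, and $p$ lies on only one $\Gamma_i$. Any blocks whose labels in Lemma 1 converge to $(p,s)$ as $h\to0$ eventually have this same tie pattern.

Each child is crossed for an interval of $s$ of length $\|\nu\|_1$, and the parent for an interval of length $2\|\nu\|_1$. By Lemma 1 and bounded convergence, the limiting risk of the level is asymptotic to $\mathcal Ph^{1-d}$ for a tie prior, and to $q2^{1-d}\mathcal Ph^{1-d}$ for the group prior. Levels with all $u_b=0$ have $h$ bounded below and contribute $O(1)$. Summing over $h=2^j/n$ in (3) proves (a) and (b).

For (c), on each polynomial piece of (10) the nonzero areas are linearly independent polynomials in $\beta$. The vectors $v$ on that piece thus span the subspace $U$ of its tie pattern. A subspace that does not contain $U$ contains $v$ for only finitely many $\beta$, and if it misses $v$ it also misses nearby vectors. For almost every $(p,s)$, nearby blocks therefore have limiting risk at least $\dim U$. This gives the lower bound $2\mathcal P$. Every such nonzero $U$ contains a permutation of $(3,-1,-1,-1)$, whose three Haar coordinates are nonzero. For the Haar prior the only possible subspace is then $H$, which gives $3\mathcal P$. □

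### Proof of Theorem 2

*Exceptional phases.* The hyperplanes $\nu_i=0$ and $s=\nu\cdot m$, $m\in\{-1,0,1\}^d$, divide $(\nu,s)$-space into finitely many cones. On each cone $v$ is a rational function, homogeneous of degree zero and polynomial in $s$. The point $a^{d/2}J_iv$ can be irregular only if

$$a^dJ_i^2\big(|P_Vv|^2-|P_{V'}v|^2\big)=a_V-a_{V'}\ne0 \tag{11}$$

for some $V,V'$. This holds on a null set unless the left side is constant on a cone. Only finitely many $a$ can therefore give an irregular set of positive measure. Let $\mathcal E$ consist of the corresponding values $-\log_2a \pmod 1$.

*Part (a).* Index the levels by $a=2^j/w_n$, so that $\theta_b=\sqrt{2\ell}\,a^{d/2}u_b$. Take $S$ as in Lemma 1. Its size satisfies $k\le Ch^{1-d}$. Fix a large $B$.

By Lemma 2(a), the levels with $a>B$ contribute at most $CB^{1-d}+o(1)$ to $nR/w_n$.

For $a\le B$ we have $k\asymp h^{1-d}$ and $\lambda^2=2\log(N/k)\sim2\ell$, uniformly. If $a<1/B$, Lemma 2(b) gives

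$$\mathrm E\mathcal L\le2\sum_b|\theta_b|^2+2kn^{-c}\le Ck(\ell a^d+n^{-c}).$$

These levels contribute at most $C/B+o(1)$.

Boundedly many levels remain, and along each of them $a$ converges to a number $2^{i-\phi}$ with $i\in\mathbb Z$. By Lemmas 1 and 2(c), its contribution converges to $I(2^{i-\phi})$. Letting $B\to\infty$ proves (a).

*Part (b).* For the PY and group priors, $y$ is irregular only if $|y|=1$. A vector polynomial in $s$ with constant norm is constant. But while the hyperplane crosses the parent, one child volume strictly increases and another stays fixed. So the irregular set is null.

For $d=2$, an identity (11) would express a nonzero multiple of $\nu_1^2\nu_2^2$ as a quadratic form in the three polynomials on a piece of (10). Those polynomials are unchanged by the substitution $\nu_1\mapsto2\beta-\nu_1$, while $\nu_1^2\nu_2^2$ is not. So again $\mathcal E$ is empty. Dominated convergence shows that $\Psi$ is continuous, and passing to subsequences in $\phi_n$ proves (b).

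*Part (c).* We first show that, for almost every $(p,s)$, all maximizers of (7) give one projection $T(y)$. For the PY prior, $T(y)=y\mathbb 1\{|y|>1\}$. For the CRP, let $m$ children be crossed. At a regular point the maximizers have a common dimension $i\le m$. If $i=0$ or $i=m$, the projection is $0$ or $y$.

If $m=2$ and $i=1$, the areas are $(A_1,A_2,0,0)$ with $A_1>A_2>0$. The best two-class partition separates either the first child or the first two from the rest. These two partitions do equally well for only one ratio $A_2/A_1$.

If $m=3$, the three polynomials in (10) are algebraically independent. Indeed, those for $A_1+A_3$ and $A_2$ are nonproportional quadratic forms in $(\beta,\nu_2)$, while the one for $A_3$ involves $\nu_1$. So $|P_Vv|^2\ne|P_{V'}v|^2$ almost everywhere when $V\ne V'$.

The bounds for levels outside $1/B\le a\le B$ hold for every shift. At a level inside this range, Lemma 2(c) approximates the error image, within mean squared norm $o(k\ell)$, by the deterministic image with coefficients $\sigma\lambda(T(y_b)-y_b)$. Since $2^j\to\infty$, a fixed pixel shift changes each $y_b$ by $o(1)$ and displaces only a fraction $o(1)$ of each child. The map $T$ is continuous wherever the maximizers give one projection. The deterministic images for different shifts therefore differ by $o(k\ell)$ in squared norm, and averaging does not change the limit. □

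### Proof of Theorem 3

By Lemma 1 and Fatou's lemma, it suffices to obtain the lower bounds at levels along which $a$ converges to a positive number.

For (a) we use the classical device of independent single spikes (Johnstone, 2019). Form $k$ disjoint groups of $\lfloor N/k\rfloor$ positions, one for each $b\in S$. Independently in each group, put $\theta_b$ at a uniformly chosen position, and put zeros at all other positions. A symmetric rule has the same risk for every arrangement, so its risk is at least the Bayes risk of this prior.

Suppose $1\le|\theta_b|\le(1-\delta)\lambda$. With probability tending to one, some empty position in the group has a noise component of at least $(1-\delta/2)\lambda$ along $\theta_b$. The posterior odds of the true position against that one are at most

$$\exp\big\{|\theta_b|\big(|\theta_b|+O_P(1)-(1-\delta/2)\lambda\big)\big\},$$

which tends to zero in probability, uniformly in $b$. The Bayes risk of the group is thus at least $(1-o(1))|\theta_b|^2$. Summing over $b$ and letting $\delta\to0$ gives the integral of $\rho_*$, and proves (a).

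Applying the same argument to each Haar coordinate gives the lower bound in (b). Lemma 2(d) gives the lower bound in (c).

It remains to prove the strict inequalities. Always $\rho\ge\rho_*$, since $V=0$ is the only maximizer when $|y|<1$. Let the hyperplane enter the parent at a corner, with all $\nu_i\ne0$, and take $a=2^{j-\phi}$ large.

While only one child is crossed, the Haar coordinates of $y$ have equal magnitudes. On an open set of $(p,s)$ we have $1<|y|<\sqrt q$, and there $\rho_{\rm Haar}>0=\rho_*$.

Let $V_1$ be the line given by the partition that separates the corner child from the rest. Just after a second child is crossed, $y$ has at least three distinct entries, $|y|>1$ and $|y-P_{V_1}y|<1$. Every tie subspace containing $y$ has dimension at least two, so it loses to $V_1$ in (7). Hence $\rho_{\rm CRP}>0=\rho_*$ on an open set. □

### Two lemmas

**Lemma 1.** *Assume (A), and take any translate of the grid with child side $h$. Let $S$ be the set of parents whose center $c_b$ lies within $\sqrt d\,h$ of $\Gamma$, so that $u_b=0$ outside $S$. Label $b\in S$ by a nearest point $p_b\in\Gamma$ and by $s_b=\nu(p_b)\cdot(p_b-c_b)/h$. As $h\to0$,*

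$$2^dh^{d-1}\sum_{b\in S}\delta_{(p_b,s_b)}\ \Longrightarrow\ dp\,ds\quad\text{on }\Gamma\times[-\sqrt d,\sqrt d].$$

*The measure $2^dh^{d-1}\sum_{b\in S}\delta_{u_b}$ converges weakly to the image of this limit under $(p,s)\mapsto J(p)v(\nu(p),s)$.*

*Proof.* First let $\Gamma$ be a single surface. Take a continuous compactly supported $G$ on $\Gamma\times\mathbb R$, and a continuous compactly supported radial probability density $K(|\cdot|)$ on $\mathbb R^{d-1}$. Let $\Pi_p$ project onto the tangent space at $p$. Approximating $\Gamma$ by its tangent plane gives

$$G(p_b,s_b)=h^{1-d}\int_\Gamma K\Big(\frac{|\Pi_p(p-c_b)|}h\Big)\,G\Big(p,\frac{\nu(p)\cdot(p-c_b)}h\Big)\,dp+o(1),$$

uniformly over the $O(h^{1-d})$ centers at which the left side or the integral is nonzero. The centers lie in $c_0+2h\mathbb Z^d$. Summation yields

$$h^{d-1}\sum_bG(p_b,s_b)=\int_\Gamma\Phi\big(p,(p-c_0)/h\big)\,dp+o(1),$$

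where

$$\Phi(p,u)=\sum_{m\in2\mathbb Z^d}K(|\Pi_p(u-m)|)\,G\big(p,\nu(p)\cdot(u-m)\big).$$

The function $\Phi$ is continuous, and is periodic in $u$ with mean $2^{-d}\int G(p,s)\,ds$. By trigonometric approximation, it suffices to show that $\int_\Gamma g(p)e^{i\pi m\cdot p/h}dp\to0$ for continuous $g$ and $m\in\mathbb Z^d\setminus\{0\}$. By (A), $\nu$ is almost nowhere parallel to $m$. The coarea formula shows that the image of $g\,dp$ under $p\mapsto m\cdot p$ is absolutely continuous, so the Riemann–Lebesgue lemma applies.

With several surfaces, this result shows that only $o(h^{1-d})$ parents are near two of them, because their intersection is a closed null set. For the other parents, $u_b=J(p_b)v(\nu(p_b),s_b)+o(1)$ uniformly. □

**Lemma 2.** *Consider one level with $N\le n^d$ blocks and a subspace prior. Suppose $\theta_b=0$ outside a set $S$ of size $k$.*

*(a) If $\max|\theta_b|\le n^d$, then $\mathrm E\mathcal L\le C(k+\ell^2)\ell$.*

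*For the remaining parts, let $n\to\infty$ with $\min(k,N/k)\ge n^{c_0}$ for some $c_0>0$. Put $\lambda^2=2\log(N/k)$, and suppose the vectors $y_b=\theta_b/\lambda$ are uniformly bounded.*

*(b) If $\max|y_b|\le1/2$, then $\mathrm E\sum_b|\hat\theta_b|^2\le kn^{-c}$ for large $n$.*

*(c) Suppose the empirical law of $(y_b)_{b\in S}$ converges to $Q$, and $Q$-almost every point is regular. Then $\mathrm E\mathcal L/(k\lambda^2)\to\int\rho\,dQ$. If the maximizers of (7) also give one projection $T(y)$ for $Q$-almost every $y$, then $\mathrm E\sum_b|\hat\theta_b-\lambda T(y_b)|^2=o(k\lambda^2)$, with $T$ defined by any maximizer elsewhere.*

*(d) For the CRP with arbitrary data-dependent $(M,\tau)$, convergence of the empirical law to $Q$ implies $\liminf\mathrm E\mathcal L/(k\lambda^2)\ge\int\rho\,dQ$.*

*Proof.* **Step 1: inequalities for one block.** Let $\mathrm E_0$ denote expectation for a standard normal vector $z\in H$. Define

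$$\omega=1-\pi_0,\qquad \Delta=\mathrm E_0\frac{(r-1)^2}{r+1},\qquad \zeta(x)=\frac{|r(x)-1|}{r(x)+1}+\omega\kappa.$$

For $V\ne0$,

$$\mathrm E_0\big[B_Ve^{-|z|^2/2}\big]=2^{-q/2}(1+\tau^2/2)^{-\dim V/2}\le2^{-q/2}(1-c\kappa).$$

Hence $c\,\omega\kappa\le\mathrm E_0|r-1|\le\sqrt{2\Delta}$. The posterior probability of $V\ne0$ is $(r-1+\omega)/r\le1$. Treating $r\ge1/2$ and $r<1/2$ separately, we obtain

$$\omega\kappa\le C\sqrt\Delta,\qquad \mathrm E_0\zeta^2\le C\Delta,\qquad|\hat\theta_b|\le C\zeta(x_b)|x_b|. \tag{12}$$

As in Johnstone and Silverman (2004), we use the score for the weight, $\eta=\partial\log r/\partial\log M$. Put $D_V=Mg_V'/g_V$ and $\bar D=\sum\pi_VD_V$. For $V\ne0$ we have $1\le D_V\le C$. Choose $M_0>0$ so that $\omega\le1/2$ and $\bar D\le1/2$ when $M\le M_0$. For such $M$ we have $r\ge1/2$ and

$$\eta=\sum_{V\ne0}(D_V-\bar D)\,\pi_V(B_V-1)/r.$$

Since $B_V-1\ge-q\kappa$, we have $\sum\pi_V|B_V-1|\le|r-1|+2q\omega\kappa$. Thus $|\eta|\le C\zeta$.

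The sublevel sets of $r$ are symmetric and convex. By Anderson (1955), translating such a set cannot increase its standard Gaussian measure. Since $B_V$ is the relative density of $z$ plus an independent vector, this gives $\mathrm E_0[(B_V-1)(1-1/r)]\ge0$. Using $\mathrm E_0B_V=1$, we get

$$-\mathrm E_0\eta=\sum_{V\ne0}(D_V-\bar D)\pi_V\mathrm E_0[(B_V-1)(1-1/r)]\ge\tfrac12\mathrm E_0\frac{(r-1)^2}r\ge\frac\Delta2.$$

Finally, let $u=(1+r)/2\ge1/2$. Then $\log r\le2\log u$, and

$$\mathrm E_0\log u\le-\mathrm E_0(\sqrt u-1)^2\le-c\Delta,\qquad \mathrm E_0(\log u)^2\le C\,\mathrm E_0(\sqrt u-1)^2\le C\Delta.$$

**Step 2: uniform control of the null blocks.** Put $N_0=N-k$. There is an event $\mathcal G$ of probability at least $1-n^{-10d}$ on which $\max|z_b|^2\le C_1\ell$ and $\sum_{b\notin S}|z_b|^2\le C(N_0+\ell)$, and on which, simultaneously for all $(M,\tau)$,

$$\sum_{b\notin S}\log r(z_b)\le-cN_0\Delta+C\ell^2, \tag{13}$$

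$$\sum_{b\notin S}\zeta(z_b)^2\le2N_0\mathrm E_0\zeta^2+C\ell^2, \tag{14}$$

$$\sum_{b\notin S}\eta(z_b)\le-cN_0\Delta+C\ell^2\qquad(0<M\le M_0). \tag{15}$$

To see this, let $G$ be $\log u$, $\zeta^2$ or $\eta$, and set it to zero outside $|z|^2\le C_1\ell$. For large $C_1$ this changes its mean by at most $n^{-2d}$. The truncated function is bounded by $C\ell$. It is $n^C$-Lipschitz in the bounded parameters $\kappa$, $\pi_V$, $\pi_V(1-\kappa)^{\dim V/2}$ and $D_V$. Bernstein's inequality on a net of polynomial size gives, uniformly,

$$\Big|\sum_{b\notin S}G(z_b)-N_0\mathrm E_0G\Big|\le C\big(\sqrt{N_0\ell\,\mathrm E_0G^2}+\ell^2\big).$$

Step 1 and the arithmetic-geometric mean inequality give (13)–(15). The complement of $\mathcal G$ contributes $o(1)$ to all risks, by $|\hat\theta_b|\le|x_b|$ and Cauchy–Schwarz. We work on $\mathcal G$ from now on. In Steps 3, 4 and 6, $(M,\tau)$ is the maximizer.

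**Step 3: part (a).** Jensen's inequality, applied to the posterior expectation of $e^{|\theta-x_b|^2/2}$, gives the bound of Jiang and Zhang (2009),

$$|\hat\theta_b-x_b|^2\le|x_b|^2-2\log r(x_b).$$

At $(M,\tau)=(n^{-d},n^d)$, keep the term $V=H$ on $S$ and the term $V=0$ elsewhere. The log likelihood there is at least $\sum_S|x_b|^2/2-C(k\ell+1)$. With (13), this yields

$$\sum_{b\in S}|\hat\theta_b-x_b|^2+cN_0\Delta\le C(k\ell+\ell^2). \tag{16}$$

This bounds the loss on $S$. There are three cases for the null blocks. If $M=0$, their loss is zero. If $M>M_0$, then $\omega\ge c$, so $\kappa^2\le C\Delta$. Their loss is at most $C\Delta(N_0+\ell)$, which is controlled by (16) and $\Delta\le2$. If $0<M\le M_0$, the score equation $\sum_b\eta(x_b)=0$ and (15) give $N_0\Delta\le C(k+\ell^2)$. Then (12) and (14) bound their loss by $C(k+\ell^2)\ell$.

This proves (a). Under the assumptions of (c), it also shows that $\mathcal L\le Ck\lambda^2$ on $\mathcal G$, so convergence in probability will suffice there.

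**Step 4: part (b).** Now $\lambda^2\asymp\ell$ and $\max|x_b|^2\le C\ell$. By (16) and (12),

$$\Delta\le C\ell e^{-\lambda^2/2},\qquad \omega\kappa\le n^{-c}. \tag{17}$$

Fix $\delta\in(0,1/4)$. Call $b\in S$ *quiet* if $|P_Vx_b|^2\le(1-2\delta)a_V\lambda^2$ for all $V$, and let $K_\delta$ count the other blocks in $S$. We claim that, for some $c_\delta>0$ and large $n$,

$$N\Delta+\sum_b\zeta(x_b)^2\le C(K_\delta+kn^{-c_\delta}), \tag{18}$$

with $C$ independent of $\delta$.

We have $|r(x)-1|\le\omega\kappa(q+|x|^2e^{\kappa|x|^2/2})$. So there is a constant $\kappa_0>0$ such that $\kappa\le\kappa_0$ implies $|r(x_b)-1|\le n^{-c}$ for all $b$. In that case (13) gives

$$0\le\sum_b\log r(x_b)\le kn^{-c}-cN\Delta+C\ell^2, \tag{19}$$

and (18) follows from (14).

Suppose $\kappa>\kappa_0$. By (17), $0<M\le M_0$ for large $n$, so $\pi_V\asymp M^{a_V}$. Every $B_V(x_b)$ with $V\ne0$ strictly decreases in $\tau$ once $1+\tau^2>\max|x_b|^2$. Hence $1-\kappa\ge1/(C\ell)$. Define $t$ by $M=e^{-\kappa t\lambda^2/2}$. Then

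$$\log\big(\pi_VB_V(x)\big)=\tfrac\kappa2\big(|P_Vx|^2-ta_V\lambda^2\big)+O(\log\ell), \tag{20}$$

where the remainder does not depend on $x$.

We must have $t\ge1-\delta$ for large $n$. Otherwise, take $V_1$ with $a_{V_1}=1$. By (20), $r\ge2$ wherever $|P_{V_1}z|^2\ge(1-\delta/2)\lambda^2$. This forces $\Delta\ge e^{-(1-\delta/4)\lambda^2/2}$, contrary to (17).

It follows from (20) that $\zeta(x_b)\le n^{-c_\delta}$ at quiet blocks. The score equation, (15) and $|\eta|\le C\zeta$ now bound $N\Delta$ as in (18). Inequality (14) bounds the remaining sum, which proves the claim.

By (12) and (18),

$$\sum_b|\hat\theta_b|^2\le C\ell(K_\delta+kn^{-c_\delta}). \tag{21}$$

Under the hypothesis of (b), take $\delta=1/8$. Every block in $S$ with $|z_b|\le\lambda/4$ is quiet, so $\mathrm EK_\delta\le kn^{-c}$. This proves (b).

**Step 5: reduction to one projection.** Let $V_b$ be a subspace of highest posterior probability. We claim that

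$$\sup_{M,\tau}\sum_{b\in S}|\hat\theta_b-\kappa P_{V_b}\theta_b|^2=o_P(k\lambda^2). \tag{22}$$

Fix $\delta>0$. If $\kappa\le\delta$, every term is at most $C\delta^2\lambda^2$.

Otherwise consider a pair $V,V'$, and put $W_b=|P_Vx_b|^2-|P_{V'}x_b|^2$. Their log posterior odds are $\kappa(W_b-\gamma)/2$, where $\gamma\in[-\infty,\infty]$ depends on $(M,\tau)$ but not on $b$. Restrict attention to blocks with $|(P_V-P_{V'})\theta_b|\ge\delta\lambda$. For these, $W_b$ is within $|z_b|^2$ of a normal variable with standard deviation at least $2\delta\lambda$. It therefore falls in any given interval of length $\sqrt\lambda$ with probability $o(1)$, uniformly.

The $W_b$ are independent, and on $\mathcal G$ their range is covered by $O(\ell)$ such intervals. By Hoeffding's inequality, with probability tending to one, no interval of length $\sqrt\lambda$ contains more than $o(k)$ of them. So, whatever $(M,\tau)$ is, at all but $o(k)$ blocks every $V$ either has posterior probability $o(1)$ or satisfies $|(P_V-P_{V_b})\theta_b|<\delta\lambda$. Since $\sum_S|z_b|^2=O_P(k)$, letting $\delta\to0$ proves (22).

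**Step 6: part (c).** Put $\psi_t(y)=\max_V(|P_Vy|^2-ta_V)\ge0$ and $F(t)=\int\psi_t\,dQ$. The empirical law of $(x_b/\lambda)_{b\in S}$ converges to $Q$ in probability.

Suppose $F(1)=0$. By regularity, $V=0$ is the only maximizer for $Q$-almost every $y$. Thus $K_\delta/k\to0$ in probability as $n\to\infty$ and then $\delta\to0$. Both assertions follow from (21).

Suppose $F(1)>0$. At $(M,\tau)=(k/N,\lambda)$, the null blocks contribute at least $N\log\pi_0\ge-Ck$ to the log likelihood. Each $b\in S$ contributes at least $\lambda^2\psi_1(x_b/\lambda)/2-C\log\ell$. The maximum is therefore at least $k\lambda^2(F(1)-o_P(1))/2$. By (19), $\kappa>\kappa_0$ with probability tending to one. Then (13) and (20) give

$$\kappa F(t)\ge F(1)-o_P(1).$$

Here we used that the $\psi_t$, $t\ge1/2$, are uniformly Lipschitz on bounded sets. We know that $\kappa\le1$ and $t\ge1-o(1)$. The function $F$ is continuous, and is strictly decreasing where positive. Hence $\kappa\to1$ and $t\to1$ in probability.

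By (20), $V_b$ maximizes (7) at $y_b$ up to $o_P(1)$, except at $o_P(k)$ blocks. Near any fixed $y$, a sufficiently accurate maximizer is an exact maximizer at $y$. Together with (22) and regularity, this proves both assertions for the sums over $S$.

It remains to show that the null blocks contribute $o_P(k\lambda^2)$. For $V\ne0$, write

$$Y_V=\pi_VB_V(z)=e^{\kappa(|P_Vz|^2-u)/2},$$

where $u\to\infty$ by (20). Let $\chi$ be the chi-squared density with $i=\dim V$ degrees of freedom. For $\kappa\ge3/4$, integrating separately below and above $u$ gives $\mathrm E_0\min(1,Y_V^2)\le C\chi(u)$. On the other hand, $r\ge Y_V$ gives

$$6\Delta\ge\mathrm E_0[Y_V;\,Y_V\ge2]=\chi(u)\int_{(2\log2)/\kappa}^\infty e^{-(1-\kappa)w/2}(1+w/u)^{i/2-1}\,dw.$$

The integral tends to infinity as $\kappa\to1$ and $u\to\infty$, by Fatou's lemma. Consequently

$$\mathrm E_0\zeta^2\le C\Big(\omega^2+\sum_{V\ne0}\mathrm E_0\min(1,Y_V^2)\Big)\le C\omega^2+o_P(1)\,\Delta.$$

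Now $\omega=(k/N)^{1+o_P(1)}$, and $N\Delta\le Ck$ by (18). So $N\mathrm E_0\zeta^2=o_P(k)$. Inequalities (12) and (14) complete the proof of (c).

**Step 7: part (d).** Fix a small $\delta>0$. If $\kappa\le\delta$, then (22) gives

$$\mathcal L/(k\lambda^2)\ge(1-\delta)^2\int|y|^2dQ-o_P(1),$$

and $|y|^2\ge\rho(y)$.

If $\kappa>\delta$, redefine $t\in[-\infty,\infty]$ by $M\sqrt{1-\kappa}=e^{-\kappa t\lambda^2/2}$. The CRP posterior weights are proportional to

$$c_V\exp\big\{\kappa(|P_Vx|^2-t\lambda^2\dim V)/2\big\}.$$

Suppose $t\le1-2\delta$, and fix a line $V_1\in\mathcal V$. With probability tending to one, at least $kn^{c_\delta}$ null blocks have $|P_{V_1}z_b|^2\ge(1-\delta)\lambda^2$. At these blocks, any $V$ with $|P_Vz_b|^2\le\delta\lambda^2/2$ has posterior probability $o(1)$, by comparison with $V_1$ if $t\ge0$ and with $H$ if $t<0$. Thus $\hat\theta_b\cdot z_b\ge\delta^2\lambda^2/4$, so $|\hat\theta_b|^2\ge c\delta^4\lambda^2$. In this case $\mathcal L/(k\lambda^2)\to\infty$.

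Suppose instead that $t>1-2\delta$, and put $t'=1-3\delta$. Except at $o_P(k)$ blocks, $V_b$ maximizes $|P_Vy_b|^2-t\dim V$ up to $o(1)$. Let $V'$ maximize the same expression with $t'$ in place of $t$. Adding the two optimality inequalities gives $\dim V_b\le\dim V'$ for large $n$, and hence $|P_{V_b}y_b|\le|P_{V'}y_b|$. Therefore

$$|y_b-\kappa P_{V_b}y_b|^2\ge|y_b-P_{V'}y_b|^2\ge t'\rho\big(y_b/\sqrt{t'}\big).$$

Apply (22) and the lower semicontinuity of $\rho$, first as $n\to\infty$ and then as $\delta\to0$. The bounds in all three cases are uniform in $(M,\tau)$, so (d) follows. □
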